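# Estimating the Random-Effect Variance of the Two-Layer Heterogeneity Model with $q+1$ Subgroups in Dimension $q\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer heterogeneity model, each of $M$ data units has a $q$-vector of coefficients, the sum of a latent subgroup centre and a random effect with covariance $\sigma_u^2I$. We determine how well $\sigma_u^2$ can be estimated when there are $q+1$ subgroups, the first case in which second moments do not identify it. We assume fixed $q\ge3$, Gaussian effects and errors, bounded centres and variances, and uniformly nondegenerate unit designs. No separation is assumed. The minimax rate is $M^{-5/18}$. If every subgroup contains at least a fraction $w\le1/(2q+2)$ of the units, the rate is $\min\{M^{-1/3}/w,\ M^{-5/18}\}$. One estimator attains these rates without knowing $w$.

## Two layers of heterogeneity must be told apart before they can be used

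**Example 1 (Three subgroups or five).**

- Cheng (2016), reporting joint work with G. Cheng, writes the coefficient of unit $i$ as $\vartheta_i=\alpha_{L_i}+u_i\in\mathbb R^q$. There are $S$ latent subgroups, and $\mathsf{Cov}(u_i)=\sigma_u^2I$. The simulations there take $q=4$ with $S=3$ or $S=5$.
- Three centres lie in a plane. The smallest eigenvalue of the overall covariance of the $\vartheta_i$ is then $\sigma_u^2$, and it can be estimated at rate $M^{-1/2}$. This works whenever $S\le q$ (Hsu and Kakade, 2013).
- Five centres can spread in every direction of $\mathbb R^4$, and the covariance no longer separates the layers.

The fusion estimator of Cheng (2016) and its standard errors depend on $\sigma_u^2$. That work treats $\sigma_u^2$ as known and suggests restricted maximum likelihood (REML) otherwise. However, any contrast that removes the unit-specific fixed effects also removes $u_i$, since the two share a design matrix. REML with unrestricted unit effects therefore has no information on $\sigma_u^2$. The information has to come from the subgroup structure.

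**How accurately can $\sigma_u^2$ be estimated once the centres can fill the space, that is, when $S=q+1$?**

Earlier work on Gaussian mixtures gives the following.

- In one dimension, the minimax rate for the common variance of $S$ components is $M^{-1/(2S)}$ (Wu and Yang, 2020, building on Lindsay, 1989). Applied to one coordinate of a mixture with $S=q+1$, this gives the upper bound $M^{-1/(2q+2)}$.
- In several dimensions, Doss *et al.* (2023) treat a known covariance, and Bui (2026) treats an arbitrary unknown common covariance.
- The preprint arXiv:2612.46005 points out that a scalar variance can be easier than an unrestricted covariance, and that its lower bounds do not settle every isotropic model.
- Agostini *et al.* (2021) study generic identifiability of homoscedastic mixtures from moments of order three. Minimax rates require bounds that stay uniform near degenerate mixtures.

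For $q\ge3$ we find the exponent $5/18$, or $1/3$ when the subgroups have comparable sizes. Neither occurs among the one-dimensional exponents $1/(2S)$.

**Outline.** 1. The Model. 2. Theoretical Properties. 3. Proofs. 4. Discussion.

## 1 The Model

### Model Formulation

Fix $q\ge3$, $S=q+1$ and $K>1$. Unit $i$ has $n_i$ observations,

$$y_i=x_i\beta+z_i\alpha_{L_i}+z_iu_i+\epsilon_i,\qquad i=1,\dots,M. \tag{1}$$

- The $u_i\sim\mathcal N(0,\sigma_u^2I_q)$ and $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2I_{n_i})$ are independent.
- The designs $x_i$ ($n_i\times p$) and $z_i$ ($n_i\times q$) are fixed, $(x_i,z_i)$ has full column rank, and $n_i>p+q$.
- The lower right $q\times q$ block $H_i$ of $[(x_i,z_i)^\top(x_i,z_i)]^{-1}$ satisfies $H_i\preceq KI$.
- The labels $L_i\in\{1,\dots,S\}$ are fixed and unknown. The smallest subgroup has $M_{\min}\ge0$ units.

Let $\mathcal P(w)$ be the set of parameters and labels with

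$$\beta\in\mathbb R^p,\qquad \|\alpha_s\|\le K,\qquad \sigma_u^2,\sigma_\epsilon^2\in[1/K,K],\qquad M_{\min}\ge wM .$$

Centres may be arbitrarily close or equal. The class $\mathcal P(0)$ places no restriction on subgroup sizes.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, $m_k(\nu)=\int x^{\otimes k}\,d\nu$, and $\mathcal N_v=\mathcal N(0,vI_q)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $q$ and $K$.

### Mixture Representation

- The least squares estimates from the individual units are independent, with
$$\widehat\theta_i\sim\mathcal N(\alpha_{L_i},\ \sigma_u^2I+\sigma_\epsilon^2H_i).$$
- The average law of the $\vartheta_i$ is $\mu_0*\mathcal N_{\sigma_u^2}$, where $\mu_0=M^{-1}\sum_i\delta_{\alpha_{L_i}}$.
- The measure $\mu_0$ belongs to $\mathcal A$, the set of probability measures with at most $q+1$ atoms, all of norm at most $K$.

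**Example 2 (One large subgroup and $q$ small ones).** For $0<\omega\le1/S$, let $\nu_\omega$ put mass $\omega$ at each of $\omega^{-1/3}e_1,\dots,\omega^{-1/3}e_q$. Put the remaining mass at $-\omega^{2/3}\mathbf 1/(1-q\omega)$. Then $\nu_\omega$ has mean zero, and

$$m_2(\nu_\omega)=\omega^{1/3}\Big(I+\frac{\omega}{1-q\omega}\mathbf 1\mathbf 1^\top\Big),\qquad m_3(\nu_\omega)=\sum_{j=1}^qe_j^{\otimes3}-\Big(\frac{\omega}{1-q\omega}\Big)^2\mathbf 1^{\otimes3}. \tag{2}$$

For small $\omega$, doubling $\omega$ enlarges the covariance in every direction but hardly changes the third moment. This family will give the lower bound.

### A Moment Approach for Massive Data

- Each unit reports $\widehat\theta_i$, $H_i$, its residual sum of squares and its residual degrees of freedom.
- Let $\widehat\sigma_\epsilon^2$ be the pooled residual variance, truncated to $[1/K,K]$.
- The Hermite tensor $h_k(y;\Omega)=\mathsf E(y+\sqrt{-1}\,\xi)^{\otimes k}$, with $\xi\sim\mathcal N(0,\Omega)$, is a real polynomial in $(y,\Omega)$. It satisfies $\mathsf E\,h_k(y+\xi;\Omega)=y^{\otimes k}$.

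Define

$$\widehat m_k=\frac1M\sum_{i=1}^Mh_k(\widehat\theta_i;\widehat\sigma_\epsilon^2H_i),\qquad Q(\mu,v)=\sum_{k=1}^4\big\|\widehat m_k-m_k(\mu*\mathcal N_v)\big\|. \tag{3}$$

Let $(\widehat\mu,\widehat\sigma_u^2)$ minimize $Q$ over $\mathcal A\times[1/K,K]$ to within $M^{-1/2}$.

Remarks on the estimator:

- It is a minimum-distance moment estimator of a standard kind, close in spirit to that of Wu and Yang (2020).
- It estimates no labels and does not use $w$.
- The minimization has fixed dimension, so a grid of mesh $cM^{-1/2}$ suffices.

## 2 Theoretical Properties

### An Intermediate Inequality

The analysis has three parts.

- Confusing two values of $\sigma_u^2$ requires two measures in $\mathcal A$ whose covariances differ in every direction.
- Third moments detect such a difference unless some atom has small mass.
- Fourth moments detect it when some atom has small mass.

**Theorem 2.1 (Third moments control ordered covariances).** *Let $q\ge3$. Let $\mu,\mu'$ be mean-zero probability measures on $\mathbb R^q$, each with at most $q+1$ atoms, whose covariances satisfy $\Sigma\preceq\Sigma'=I$. If all atoms of $\mu'$, or all atoms of $\mu$, have mass at least $w>0$, then*

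$$\operatorname{tr}(I-\Sigma)\le C\,w^{-3/2}\,\|m_3(\mu)-m_3(\mu')\|,$$

*where $C$ depends only on $q$.*

Remarks on Theorem 2.1:

- The power $w^{-3/2}$ is sharp. Take $\nu_w$ and $\nu_{2w}$, and apply to both the linear map that gives the latter covariance $I$.
- For $q\ge4$, Kruskal's (1977) theorem makes the decomposition of $m_3(\mu')$ into $q+1$ cubes unique. Bhaskara *et al.* (2014) give a robust version with polynomial loss in the conditioning. Here the exact power of $w$ determines the rate, so we use a different argument.
- That argument also covers $q=3$, where Kruskal's condition fails.

**Theorem 2.2 (Moment comparison).** *Let $q\ge3$, $\mu,\mu'\in\mathcal A$ and $v,v'\in[0,K]$. Put*

$$\delta=\sum_{k=1}^4\|m_k(\mu*\mathcal N_v)-m_k(\mu'*\mathcal N_{v'})\|.$$

*Then $|v-v'|\le C\delta^{5/9}$. If all atoms of one of the two measures have mass at least $w>0$, then also $|v-v'|\le C\delta^{2/3}/w$.*

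### Minimax Properties

Define

$$r_M(w)=\min\{M^{-1/3}/w,\ M^{-5/18}\},\qquad r_M(0)=M^{-5/18}.$$

**Theorem 2.3 (Minimax rate).** *Consider model (1) under the assumptions of Section 1, with $q\ge3$ and $S=q+1$.*

*(i) At every point of $\mathcal P(0)$,*

$$\mathsf E|\widehat\sigma_u^2-\sigma_u^2|\le C\,r_M(M_{\min}/M).$$

*(ii) For $M\ge M_0(q,K)$ and every $0\le w\le1/(2S)$,*

$$c\,r_M(w)\le\inf_{\widetilde v}\ \sup_{\mathcal P(w)}\mathsf E|\widetilde v-\sigma_u^2|\le C\,r_M(w),$$

*where the infimum is over all estimators based on the full data.*

**Corollary 2.1 (Adaptive confidence interval).** *Under the same assumptions, for each $a\in(0,1)$ there is an interval, computed from the unit summaries, with the following property. At every point of $\mathcal P(0)$, with probability at least $1-a$, it contains $\sigma_u^2$ and has length at most $Ca^{-2/3}r_M(M_{\min}/M)$.*

Remarks on Theorem 2.3 and Corollary 2.1:

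- The unit sizes $n_i$ do not enter the rate. The lower bound holds even if every $\vartheta_i$ is observed exactly.
- The unit summaries attain the same rate as the full data.
- The least favourable pair for $\mathcal P(0)$ has one large subgroup and $q$ small ones. The small ones have relative size of order $M^{-1/18}$ and lie at distance of order $M^{-1/9}$ from the large one.
- With sample moments in (3), the same proofs give the same rates for $M$ independent draws from a mixture of $q+1$ spherical Gaussians in $\mathbb R^q$ with a common variance, bounded parameters and weights at least $w$.

## 3 Proofs

### Proof of Theorem 2.1

In this proof, subscripts index atoms and constants depend only on $q$. For a matrix $A$, write $A(x,y)=x^\top Ay$. Put $T=m_3(\mu)$ and $T'=m_3(\mu')$. For $X\sim\mu$ let

$$T(x,y)=\mathsf E[\langle X,x\rangle\langle X,y\rangle X]\in\mathbb R^q,$$

and define $T'(x,y)$ likewise.

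Write $\mu'=\sum_{i=0}^q\pi_i\delta_{a_i}$ with $\pi_0\ge\dots\ge\pi_q>0$. Steps 1–4 prove the theorem with $w=\pi_q$. Step 5 treats the hypothesis on $\mu$.

We may assume that $\Sigma$ is invertible. Indeed, we can split and perturb the atoms of $\mu$, recentre, and shrink by a factor tending to one; the inequality passes to the limit. Put

$$B=\Sigma^{-1}\succeq I,\qquad \eta=w^{-3/2}\|T-T'\|.$$

Since $\operatorname{tr}(I-\Sigma)\le q$, we may also assume that $\eta$ is below a small constant.

The square matrix with rows $\sqrt{\pi_i}\,(1,a_i^\top)$ is orthogonal. Hence, with $d_{ij}=a_i-a_j$,

$$\langle a_i,a_j\rangle=\frac{\mathbb 1\{i=j\}}{\pi_i}-1,\qquad \langle d_{ij},a_r\rangle=\frac{\mathbb 1\{r=i\}}{\pi_i}-\frac{\mathbb 1\{r=j\}}{\pi_j}. \tag{4}$$

It follows that $\|T'\|\le Cw^{-1/2}$ and, for distinct $i,j,k,l$,

$$\|d_{ij}\|^2=\pi_i^{-1}+\pi_j^{-1},\qquad T'(d_{ij},d_{ik})=a_i/\pi_i,\qquad T'(d_{ij},d_{kl})=0. \tag{5}$$

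Let $b_{ij}=B(a_i,a_j)$ and $\bar b=\max_{i\ne j}|b_{ij}|$. Since $\sum\pi_ia_ia_i^\top=I$ and $\sum\pi_ia_i=0$,

$$q\le\operatorname{tr}B=\sum_i\pi_ib_{ii}=-\sum_i\sum_{j\ne i}\pi_jb_{ij}\le q\,\bar b. \tag{6}$$

**Step 1. An identity from the symmetry of fourth moments.** The atoms of $\mu$ are affinely independent, so every function on them is affine. In particular,

$$\langle X,x\rangle\langle X,x'\rangle=\Sigma(x,x')+\langle X,BT(x,x')\rangle\quad\text{almost surely}.$$

Thus $\Sigma(x,x')\Sigma(y,y')+B(T(x,x'),T(y,y'))$ is a fourth moment of $\mu$, and is unchanged when $x'$ and $y'$ are exchanged. This is a form of the commutation relations for low-rank tensors (Strassen, 1983).

Write

$$[x,y;x',y']=\Sigma(x,x')\Sigma(y,y')-\Sigma(x,y')\Sigma(y,x').$$

Replacing $T$ by $T'$ in the symmetry relation gives

$$\begin{aligned}&\big|[x,y;x',y']+B(T'(x,x'),T'(y,y'))-B(T'(x,y'),T'(y,x'))\big|\\&\qquad\le C\eta w\,(\operatorname{tr}B)\,\|x\wedge y\|\,\|x'\wedge y'\|.\end{aligned} \tag{7}$$

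Here $\|x\wedge y\|$ is the area of the parallelogram spanned by $x$ and $y$. Areas may replace products of lengths because the expression on the left is alternating in each pair.

Apply (7) to $(d_{ik},d_{jk};d_{il},d_{jl})$ with $i,j,k,l$ distinct. By (4), $\|d_{ik}\wedge d_{jk}\|^2=(\pi_i+\pi_j+\pi_k)/(\pi_i\pi_j\pi_k)$. Using (5), we get

$$b_{ij}=-\pi_i\pi_j[d_{ik},d_{jk};d_{il},d_{jl}]+O\big(\eta wF_{ij}^{kl}\operatorname{tr}B\big), \tag{8}$$

where

$$F_{ij}^{kl}=\Big\{\frac{(\pi_i+\pi_j+\pi_k)(\pi_i+\pi_j+\pi_l)}{\pi_k\pi_l}\Big\}^{1/2}\le\frac1w .$$

Since $0\preceq\Sigma\preceq I$, we have $|[x,y;x',y']|\le\|x\wedge y\|\|x'\wedge y'\|$. The first term on the right of (8) is therefore at most $F_{ij}^{kl}$ in absolute value. With (6), this gives $\bar b\le1/w+C\eta\bar b$, so $w\operatorname{tr}B\le C$. Substituting this back into (8) yields

$$|b_{ij}|\le2F_{ij}^{kl}. \tag{9}$$

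**Step 2. Comparison of $b_{ij}$ with $b_{kl}$.** Fix distinct $i,j,k,l$. Let $J$ be the set of the other $q-3$ indices, and put $\pi_J=\sum_{r\in J}\pi_r$ and $m=1-\pi_J$.

Let $V$ be the three-dimensional space spanned by the differences of $a_i,a_j,a_k,a_l$. By (4), $V^\perp$ has basis $(a_r)_{r\in J}$. Let $P$ be the orthogonal projection onto $V$, and let $\Sigma_V$ be the restriction of $P\Sigma$ to $V$. We claim that

$$-\pi_i\pi_j[d_{ik},d_{jk};d_{il},d_{jl}]=m\,(\det\Sigma_V)\,\Sigma_V^{-1}(Pa_k,Pa_l). \tag{10}$$

In terms of the cross product on $V$,

$$[x,y;x',y']=(\det\Sigma_V)\,\Sigma_V^{-1}(x\times y,\ x'\times y').$$

By (4), $d_{ik}\times d_{jk}$ is parallel to $Pa_l$, and $d_{il}\times d_{jl}$ is parallel to $Pa_k$. So (10) holds up to a factor independent of $\Sigma$. To check the factor, put $\Sigma=I$. The left side is $-1$. Also $Pa_k=a_k-m^{-1}\sum_{r\notin J}\pi_ra_r$, so $\langle Pa_k,Pa_l\rangle=-1/m$. This proves (10).

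Block inversion gives

$$\Sigma_V^{-1}(Pa_k,Pa_l)=b_{kl}-b_{kJ}\,b_{JJ}^{-1}\,b_{Jl},$$

where $b_{kJ}$, $b_{JJ}$ and $b_{Jl}$ are submatrices of $(b_{rs})$. Since $B\succeq I$, (4) and the Cauchy–Schwarz inequality give

$$b_{JJ}\succeq\operatorname{diag}(\pi_r^{-1})-\mathbf 1\mathbf 1^\top\succeq m\operatorname{diag}(\pi_r^{-1}).$$

Combining these facts with (6), (8) and $\det\Sigma_V\le1$, we obtain

$$|b_{ij}|\le(\det\Sigma_V)|b_{kl}|+\pi_J\max_{r\in J}|b_{kr}|\max_{r\in J}|b_{lr}|+C\eta\bar b. \tag{11}$$

If $q=3$, then $V=\mathbb R^3$ and the middle term is absent. Taking $|b_{ij}|=\bar b$ gives $\det\Sigma\ge1-C\eta$. Every eigenvalue of $\Sigma$ lies in $[\det\Sigma,1]$, so $\operatorname{tr}(I-\Sigma)\le C\eta$. In Steps 3 and 4 we assume $q\ge4$.

**Step 3. The bound $\operatorname{tr}B\le C$.** Taking $(k,l)=(0,1)$ in (9) gives

$$|b_{ij}|\le6\qquad\text{for distinct }i,j\ge2. \tag{12}$$

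Put $\tau=1/(48q^2)$.

*Suppose $\pi_2\ge\tau$.* If $j\ge3$ and $i\ne j$, choose $k,l\in\{0,1,2\}\setminus\{i\}$ in (9) to get $|b_{ij}|\le2/\tau$. For the remaining pairs, use (11) with $\{i,j,k\}=\{0,1,2\}$ and $l=3$. Every entry in its first two terms has an index at least 3. Hence $\bar b\le C+C\eta\bar b$, and (6) gives the bound.

*Suppose $\pi_2<\tau$.* By (12), inequality (11) with $(i,j,k,l)=(0,1,2,3)$ gives $|b_{01}|\le42+C\eta\bar b$. So $\bar b\le C$, unless $\bar b=|b_{ij}|$ for some $i\in\{0,1\}$ and $j\ge2$.

In that last case, apply (11) with $k=1-i$ and any $l\ge2$ other than $j$. Dividing by $\bar b$ and using (12),

$$\det\Sigma_V\ge1-6q\tau-C\eta .$$

Thus $(I-\Sigma)(x,x)\le(6q\tau+C\eta)\|x\|^2$ for $x\in V$. As $l$ varies, this covers each of the vectors $f_r=\sqrt{\pi_r}\,d_{r0}$, $1\le r\le q$. By (4), $\|f_r\|^2\le2$ and the Gram matrix of the $f_r$ is $\succeq I$. Therefore $\sum_rf_rf_r^\top\succeq I$, and

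$$\operatorname{tr}(I-\Sigma)\le\sum_r(I-\Sigma)(f_r,f_r)\le2q(6q\tau+C\eta)\le\tfrac12 .$$

So $\operatorname{tr}B\le2q$.

In all cases $\operatorname{tr}B\le C$. Consequently $\Sigma\succeq c_1I$ for a constant $c_1>0$.

**Step 4. The bound $\bar b\le1+C\eta$.** Given distinct $i,j,r,s$, choose a fifth index $k$. Let $y$ be a unit vector in $\operatorname{span}(d_{ij},d_{ik})$ orthogonal to $d_{ij}$. Apply (7) to $(d_{ij},y;d_{rs},By)$. Both terms involving $T'$ vanish by (5), and the bracket equals $\Sigma(d_{ij},d_{rs})$. Since $\|d_{ij}\|\|d_{rs}\|\le2/w$,

$$\Sigma(d_{ij},d_{rs})=O(\eta). \tag{13}$$

For distinct $i,k,l$, it follows that $\Sigma(d_{ik},d_{il})$ changes by $O(\eta)$ when $k$ or $l$ is replaced by a new index. So there are numbers $\gamma_0,\dots,\gamma_q$ such that

$$\Sigma(d_{ik},d_{il})=\gamma_i/\pi_i+O(\eta)\qquad\text{for all distinct }i,k,l. \tag{14}$$

Let $\Gamma=\max\{1,|\gamma_0|,\dots,|\gamma_q|\}$. Inserting (13) and (14) into (8) gives

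$$b_{ij}=-\gamma_i\gamma_j+O(\eta\Gamma),\qquad i\ne j. \tag{15}$$

Next, $\Sigma(d_{ij},d_{ij})=\Sigma(d_{ij},d_{ik})+\Sigma(d_{ji},d_{jk})$. Dividing by $\|d_{ij}\|^2$ and using (14),

$$c_1-C\eta\le\frac{\pi_j\gamma_i+\pi_i\gamma_j}{\pi_i+\pi_j}\le1+C\eta\qquad(i\ne j).$$

Hence at most one $\gamma_i$ is below $c_1/2$, and at most one is above $1+C\eta$. Fix two indices $j,k$ with $\gamma_j,\gamma_k\in[c_1/2,\,1+C\eta]$. By (15), $|b_{rk}|\le C\Gamma$ for $r\ne k$.

Every vector $x$ equals $\sum_{r\ne k}\pi_r\langle x,d_{rk}\rangle a_r$. Apply this to $x=\Sigma d_{ij}$, where $i\notin\{j,k\}$. By (4) and (13)–(15),

$$\begin{aligned}0=B(\Sigma d_{ij},a_k)&=\sum_{r\ne k}\pi_r\,\Sigma(d_{ij},d_{rk})\,b_{rk}\\&=\gamma_ib_{ik}-\gamma_jb_{jk}+O(\eta\Gamma)\\&=\gamma_k(\gamma_j^2-\gamma_i^2)+O(\eta\Gamma^2).\end{aligned}$$

Therefore $\Gamma^2\le1+C\eta\Gamma^2$, and so $\Gamma^2\le1+C\eta$. Now (15) gives $\bar b\le1+C\eta$. By (6),

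$$\operatorname{tr}(I-\Sigma)\le\operatorname{tr}(B-I)\le C\eta .$$

**Step 5. The hypothesis on $\mu$.** Suppose instead that all atoms of $\mu$ have mass at least $w$. Their norms are at most $\sqrt{q/w}$, so $\|T\|\le Cw^{-1/2}$. We may assume $\|T-T'\|\le1$, since otherwise the conclusion is trivial.

By (4), the projection of $\mu'$ on $a_q/\|a_q\|$ is a standardized Bernoulli variable with parameter $\pi_q\le1/4$. Its third moment gives

$$\frac1{2\sqrt{\pi_q}}\le\frac{1-2\pi_q}{\sqrt{\pi_q(1-\pi_q)}}\le\|T'\|\le Cw^{-1/2}.$$

So $\pi_q\ge cw$, and the case already proved applies. ∎

### Proof of Theorem 2.2

Assume $t=v-v'>0$. Let $\Sigma,T,\kappa$ be the cumulants of $\mu$ of orders two, three and four, and let $\Sigma',T',\kappa'$ be those of $\mu'$. Cumulants are polynomials in moments, and the moments involved are bounded. Hence

$$\|\Sigma'-\Sigma-tI\|+\|T'-T\|+\|\kappa'-\kappa\|\le C_1\delta .$$

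Also $\delta\le C$. If $t\le2C_1\delta$, both conclusions follow.

Otherwise $D=\Sigma'-\Sigma\succeq(t/2)I$. Centre both measures and apply $D^{-1/2}$ to them, keeping the same notation. Now

$$\Sigma'=\Sigma+I,\qquad E_3:=\|T'-T\|\le C\delta t^{-3/2},\qquad E_4:=\|\kappa'-\kappa\|\le C\delta t^{-2}. \tag{16}$$

In particular, $\mu'$ has $q+1$ affinely independent atoms $a_j$. Call their masses $\pi_j$.

**Third moments.** Let $\lambda\ge1$ be the smallest eigenvalue of $\Sigma'$. Transform both measures by $\Sigma'^{-1/2}$ and apply Theorem 2.1:

$$\lambda^{-1}\le\operatorname{tr}\Sigma'^{-1}\le Cw^{-3/2}\lambda^{-3/2}E_3 .$$

Thus

$$w\le CE_3^{2/3} \tag{17}$$

whenever $w$ bounds the masses of one of the measures from below. With (16), this proves $t\le C\delta^{2/3}/w$.

**Fourth moments.** Return to the normalization (16). The $a_j$ lie on a sphere, say with centre $o$ and radius $R$. The polynomial $f(x)=\|x-o\|^2-R^2$ vanishes on them. Averaging under $\mu'$ gives

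$$R^2=\|o\|^2+\operatorname{tr}\Sigma+q .$$

Let $X\sim\mu$ and $Z\sim\mathcal N_1$ be independent. Then

$$\mathsf Ef(X+Z)^2\ge\mathsf E\operatorname{Var}\{f(X+Z)\mid X\}=4(\|o\|^2+\operatorname{tr}\Sigma)+2q\ge2R^2 .$$

The law of $X+Z$ has the same first two moments as $\mu'$. Their third and fourth moments differ in norm by $E_3$ and $E_4$. Moreover, $f^2$ equals $\|x\|^4-4\|x\|^2\langle o,x\rangle$ plus a quadratic polynomial, and $\int f^2d\mu'=0$. Hence $2R^2\le C(E_4+RE_3)$, which gives $R^2\le C(E_4+E_3^2)$.

By (4), applied after standardizing $\mu'$,

$$\pi_j^{-1}=1+a_j^\top\Sigma'^{-1}a_j\le1+\|a_j\|^2\le5R^2\le C(E_4+E_3^2). \tag{18}$$

Take $w=\min_j\pi_j$ in (17) and multiply by (18) for the minimizing $j$:

$$1\le CE_3^{2/3}(E_4+E_3^2)\le C\big(\delta^{5/3}t^{-3}+\delta^{8/3}t^{-4}\big).$$

So $t\le C\max\{\delta^{5/9},\delta^{2/3}\}\le C\delta^{5/9}$. ∎

### Proof of Theorem 2.3(i) and Corollary 2.1

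Suppose first that $\widehat\sigma_\epsilon^2$ is replaced by $\sigma_\epsilon^2$ in (3). Then, for $k\le4$, $\widehat m_k$ is an average of independent terms with bounded variances, and its mean is $m_k(\mu_0*\mathcal N_{\sigma_u^2})$.

The replacement changes the $i$th term by at most $C|\widehat\sigma_\epsilon^2-\sigma_\epsilon^2|(1+\|\widehat\theta_i\|^2)$. There are at least $M$ residual degrees of freedom, so $\mathsf E(\widehat\sigma_\epsilon^2-\sigma_\epsilon^2)^2\le2K^2/M$. By the Cauchy–Schwarz inequality,

$$\mathsf E\,Q(\mu_0,\sigma_u^2)\le C_0M^{-1/2}. \tag{19}$$

Apply Theorem 2.2 to $(\widehat\mu,\widehat\sigma_u^2)$ and $(\mu_0,\sigma_u^2)$. Here $\delta\le2Q(\mu_0,\sigma_u^2)+M^{-1/2}$, and every atom of $\mu_0$ has mass at least $M_{\min}/M$. Jensen's inequality gives $\mathsf E\delta^{5/9}\le CM^{-5/18}$ and $\mathsf E\delta^{2/3}\le CM^{-1/3}$. This proves (i).

For the corollary, take the smallest interval containing every $v\in[1/K,K]$ for which $Q(\mu,v)\le C_0/(a\sqrt M)$ for some $\mu\in\mathcal A$. By (19) and Markov's inequality, the true pair satisfies this bound with probability at least $1-a$. On that event, Theorem 2.2 with $\delta\le2C_0/(a\sqrt M)$ bounds the length. ∎

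### Proof of Theorem 2.3(ii)

The upper bound follows from (i). For the lower bound we use Le Cam's method with a moment expansion of the $\chi^2$ divergence, as in Wu and Yang (2020). Put

$$\bar w=\max\{w,\ M^{-1/18}/(2S)\},\qquad t=c_0M^{-1/3}/\bar w,\qquad R^2=t/\bar w,$$

where $c_0\in(0,1)$ is a small constant. Then $t$ is of order $r_M(w)$, and $t\le R^2\le CM^{-2/9}$.

**The two mixtures.** By (2), all eigenvalues of $D=m_2(\nu_{2\bar w})-m_2(\nu_{3\bar w/2})$ lie between $c\bar w^{1/3}$ and $C\bar w^{1/3}$. Let $\mu$ and $\mu'$ be the images of $\nu_{3\bar w/2}$ and $\nu_{2\bar w}$ under $\sqrt t\,D^{-1/2}$.

Both measures have mean zero and covariance of trace at most $Ct$. Their atoms have mass at least $3\bar w/2$ and norm at most $CR$. By (2),

$$m_2(\mu')-m_2(\mu)=tI,\qquad \|m_3(\mu')-m_3(\mu)\|\le C(t\bar w)^{3/2}.$$

Put $\rho=\mu*\mathcal N_t$. It has the same first two moments as $\mu'$, and $m_3(\rho)=m_3(\mu)$. For $k\ge4$, the $k$th absolute moments of $\rho$ and $\mu'$ are at most $C^k\sqrt{k!}\;tR^{k-2}$.

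**Their divergence.** Let $g$, $g'$ and $\phi$ be the densities of $\rho*\mathcal N_1=\mu*\mathcal N_{1+t}$, of $\mu'*\mathcal N_1$ and of $\mathcal N_1$. Since $\mu'$ has mean zero, Jensen's inequality gives $g'\ge e^{-Ct}\phi$. Also,

$$\int\frac{(g-g')^2}{\phi}=\iint e^{\langle x,y\rangle}\,d(\rho-\mu')(x)\,d(\rho-\mu')(y)=\sum_{k\ge3}\frac{\|m_k(\rho)-m_k(\mu')\|^2}{k!}.$$

For small $R$, the bounds on absolute moments justify this expansion and give

$$\chi^2(g\,\|\,g')\le C\big\{\|m_3(\mu)-m_3(\mu')\|^2+t^2R^4\big\}. \tag{20}$$

Consequently

$$M\chi^2(g\,\|\,g')\le C\big(c_0^3+c_0^4M^{-1/3}\bar w^{-6}\big)\le Cc_0^3 .$$

For small $c_0$, the $M$-fold product laws are within total variation distance $1/2$.

**Return to model (1).** Set $\beta=0$ and $\sigma_\epsilon^2=1$. Under the first hypothesis, the centres are the atoms of $\mu$, the labels are drawn independently according to their masses, and $\sigma_u^2=1+t$. Under the second, use $\mu'$ and $\sigma_u^2=1$. For large $M$, these centres and variances are admissible.

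The $\vartheta_i$ are independent with density $g$ or $g'$. The law of the data given the $\vartheta_i$ is the same under both hypotheses. So any estimator errs by at least $t/2$, with probability at least $1/4$, under one of them.

By Hoeffding's inequality, the labels violate $M_{\min}\ge wM$ with probability at most $S\exp(-M\bar w^2/2)$. This is below $1/8$ for large $M$. Hence, at some fixed point of $\mathcal P(w)$, the error is at least $t/2$ with probability at least $1/8$. The risk there is at least $t/16\ge c\,r_M(w)$. ∎

## 4 Discussion

- **Both restrictions in Theorem 2.3 are needed.** Suppose two mean-zero measures with at most $S$ atoms have equal third moments and a positive definite difference of covariances. Rescale that difference to $tI$. Then (20), with $R^2=t$, gives a lower bound of order $M^{-1/4}$ over $\mathcal P(0)$, which is slower than $M^{-5/18}$. Such pairs exist in two neighbouring cases.
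  - For $S\ge q+2$, compare any $\nu_\omega$ with the law that equals $2X$, where $X\sim\nu_\omega$, with probability $1/8$ and equals zero otherwise.
  - For $q\le2$ and $S=q+1$, the symmetrizations of $e_j\otimes e_j\otimes e_k$ span all symmetric tensors of order three. By the implicit function theorem, for small $\omega$ a linear map $I+O(\omega^2)$ removes the last term of $m_3(\nu_\omega)$ in (2). Apply such maps to $\nu_\omega$ and $\nu_{2\omega}$.
- **The exponent comes from a balance between two moments.** With small subgroups of relative size $\omega$, a variance error $t$ leaves a discrepancy of order $(t\omega)^{3/2}$ in the third moment. It leaves one of order $t^2/\omega$ in the fourth. These agree at $\omega=t^{1/5}$, and setting $t^{9/5}=M^{-1/2}$ gives $t=M^{-5/18}$.
- **The results are worst-case rates for fixed $q$.** We have not tracked the dependence of the constants on $q$. The grid search for (3) is polynomial in $M$, but its degree grows with $q$, and a practical algorithm attaining these rates remains to be found.

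## Selected References

Agostini, D., Améndola, C. and Ranestad, K. (2021) Moment identifiability of homoscedastic Gaussian mixtures. *Foundations of Computational Mathematics*, **21**, 695–724.

Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014) Uniqueness of tensor decompositions with applications to polynomial identifiability. *Proceedings of the 27th Conference on Learning Theory*.

Bui, Q. D. (2026) Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Slides on joint work with G. Cheng, BaT Group Meeting, August 9.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, **51**, 62–95.

Hsu, D. and Kakade, S. M. (2013) Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. *Proceedings of the 4th Conference on Innovations in Theoretical Computer Science*, 11–20.

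Kruskal, J. B. (1977) Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, **18**, 95–138.

Lindsay, B. G. (1989) Moment matrices: Applications in mixtures. *Annals of Statistics*, **17**, 722–740.

*Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* Preprint, arXiv:2612.46005.

Strassen, V. (1983) Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, **52/53**, 645–685.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, **48**, 1981–2007.
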